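# Periodic Hessians Limit Acceleration and Can Make Time-Invariant Filters Suboptimal in Online Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast an algorithm that evaluates one gradient per step can track the minimizer of a quadratic with condition ratio $\kappa$. The minimizer follows a known model with $n$ modes on the unit circle, and the Hessian has a known period $N$. Let $\rho_{n,N}\in(0,1)$ solve $\frac{1+\rho^n}{1-\rho^n}\cdot\frac{1+\rho^N}{1-\rho^N}=\kappa$. For $N\ge n$, we prove that the optimal dimension-free rate over all deterministic algorithms lies between $\rho_{n,N}^2$ and $\rho_{n,N}$. It equals $\rho_{n,N}$ when the model also has period $N$. As $N\to\infty$, it tends to the bound $(\frac{\kappa-1}{\kappa+1})^{1/n}$ that Van Scoy and Bianchin proved for minimal-order filters. For models with simple roots, we also find the best time constant of scalar time-invariant filters of any order, asymptotically as $\kappa\to\infty$. If $N\ge n$ and the roots have distinct $N$th powers, these filters are asymptotically slower than time-varying algorithms by a factor of at least $\sqrt n$.

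## I. Introduction

In many online problems the curvature of the objective changes together with its minimizer. For example, least-squares tracking of a moving target with $N$ sensors polled in turn gives a Hessian of period $N$.

The known limits on exact tracking are derived with a constant Hessian. For a model of degree $n$, Van Scoy and Bianchin [1] showed that no minimal-order linear time-invariant (LTI) filter has a rate below
$$\rho_{\rm TV}=\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^{1/n},$$
and they proposed adding dynamics to obtain acceleration. For polynomial models, higher-order filters can at best replace $\kappa$ by $\sqrt\kappa$ [2]. We ask how much of this improvement survives a varying Hessian, and whether LTI filters remain the right class in which to seek it. The answers involve the root $\rho_{n,N}\in(0,1)$ of
$$\Phi(\rho^n)\,\Phi(\rho^N)=\kappa,\qquad \Phi(t):=\frac{1+t}{1-t}. \tag{1}$$
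Its time constant $-1/\ln\rho_{n,N}$ is asymptotic to $\frac12\sqrt{nN\kappa}$ as $\kappa\to\infty$.

*Contributions.* For quadratics with a Hessian of known period $N\ge n$, we prove the following. Shorter periods are covered by Corollary 1.

1. For every model with roots on the unit circle, the optimal dimension-free rate over all deterministic algorithms lies in $[\rho_{n,N}^2,\rho_{n,N}]$. This fixes the time constant within a factor of two. The optimal rate tends to $\rho_{\rm TV}$ as $N\to\infty$, so the bound of [1] then holds regardless of memory or linearity.
2. If the model also has period $N$, the optimal rate is exactly $\rho_{n,N}$, and an explicit filter attains it.
3. For models with simple roots, we determine the best time constant of scalar LTI filters as $\kappa\to\infty$. If the roots have distinct $N$th powers, it is asymptotic to $\frac n2\sqrt{N\kappa}$. Time invariance then costs a factor of at least $\sqrt n$.

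*Related works.* One line of work designs filters from an internal model [3], [4], and the lower bounds in [1], [2] belong to it. The synthesis in [5] allows varying curvature and non-quadratic objectives. It embeds every harmonic of the exosystem in an LTI filter and computes achievable rates from matrix inequalities. A second line analyzes given methods under varying curvature [6], [7], including the parametric resonance of momentum [8]. We are not aware of a lower bound in either line that depends on the period of the Hessian.

For static quadratics, periodic schedules do not improve on the best LTI rate [9], although periodic compensation can enlarge gain margins in other control problems [10]. Our lower bounds use the resisting-oracle idea of [11]. For $n=N=1$ they reduce to the classical bound [12, Sec. 2.1.4]; see [13] for randomized algorithms. Our designs combine the multipliers for periodic gains in [14], [15] with the interpolation approach to gain margins in [16], which is also used in [2], [9].

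*Notation:* $\mathbb N=\{0,1,\dots\}$, $\ell^2$ is the real Hilbert space of square-summable sequences, $^\top$ denotes the adjoint, and $\|\psi\|_\Sigma^2=\psi^\top\Sigma\psi$. A *phase* is a residue class of times modulo $N$.

## II. Problem Setup

For $k\in\mathbb N$ and $x\in\ell^2$, consider
$$f_k(x)=\tfrac12x^\top A_kx+b_k^\top x,\qquad x_k^\star=-A_k^{-1}b_k .$$

**Assumption 1 (Periodic Hessian).** The operators $A_k$ are self-adjoint, $\mu I\preceq A_k\preceq LI$, and $A_{k+N}=A_k$. The numbers $0<\mu<L$ and $N$ are known, and $\kappa:=L/\mu$.

**Assumption 2 (Model of the minimizer).** The sequence $x^\star$ satisfies the linear recurrence with characteristic polynomial $m(z)$. This polynomial is known, real and monic, has degree $n\ge1$, and has all its roots on the unit circle.

For a constant Hessian, Assumption 2 is equivalent to the model for $b_k$ in [1]. Let $s_k\in\mathbb R^n$, $k\in\mathbb Z$, solve the recurrence with $s_0,\dots,s_{n-1}$ equal to the standard basis. Then
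$$x_k^\star=\Theta s_k,\qquad s_{k+1}=Fs_k,\qquad |\det F|=1,$$
where $F$ is a companion matrix of $m$ and $\Theta:\mathbb R^n\to\ell^2$ is an unknown linear map. In particular,
$$|\det[s_k\ \cdots\ s_{k+n-1}]|=1\quad\text{for all }k. \tag{2}$$

**Definition 1 (Algorithms and filters).** A *deterministic algorithm* selects $x_k$ as any function of $g_0,\dots,g_{k-1}$ and then receives $g_k=\nabla f_k(x_k)$. A *filter* is an algorithm $x=c(z)g$ with zero initial state, where $c$ is a scalar, real, strictly proper rational function of any order.

**Definition 2 (Rates).** The *worst-case rate* of an algorithm is the supremum of $\limsup_k\|x_k-x_k^\star\|^{1/k}$ over all objectives satisfying Assumptions 1 and 2. Its infimum over deterministic algorithms is $\rho^\star$, and its infimum over filters is $\rho_{\rm LTI}$. A rate $\rho$ has *time constant* $\tau=-1/\ln\rho$, which defines $\tau^\star$ and $\tau_{\rm LTI}$.

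**Remark 1 (Dimension).** As in [12], working in $\ell^2$ expresses that the guarantee is dimension-free. In a fixed finite dimension, an unrestricted algorithm could identify all Hessians in finitely many steps. Our upper bounds hold in every $\mathbb R^d$, and the lower bound for filters in Section VI holds for every $d\ge4$.

**Problem 1.** Determine $\rho^\star$ and $\rho_{\rm LTI}$, and construct algorithms that approach them.

## III. Preliminaries

We give two lemmas on which our designs rest. Fix $\varrho\in(0,1)$. Positive weights $w_k$ are *admissible* if $w_{k+N}=\varrho^{-2N}w_k$ for all $k\in\mathbb Z$. Let $\mathcal L_w$ be the Hilbert space of sequences with $\|y\|_w^2=\sum_{k\ge0}w_k\|y_k\|^2<\infty$.

A *monic operator* is a real lower-triangular matrix, indexed by $\mathbb N$, with unit diagonal. It acts on vector sequences coordinatewise. A real rational function equal to $1$ at infinity defines one by convolution. Given monic operators $\mathsf M$ and $\mathsf H$, consider
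$$\mathsf M(Lx-g)=\mathsf H(\mu x-g). \tag{3}$$
In row $k$, the term $g_k$ cancels and $x_k$ has coefficient $L-\mu$. Hence (3) defines an algorithm.

**Lemma 1 (Sufficient condition for tracking).** Let Assumption 1 hold and let $w$ be admissible. Suppose that:

- $\mathsf M$ is given by $M(z^N)$, where $M(y)$ is real rational, $M(\infty)=1$, and $M$ is analytic with positive real part on $|y|\ge\varrho^N$;
- $\mathsf H$ is monic and bounded on $\mathcal L_w$, and $\langle y,\mathsf Hy\rangle_w\ge\epsilon\|y\|_w^2$ on $\mathcal L_w$ for some $\epsilon>0$;
- $d:=(\mu\mathsf H-L\mathsf M)x^\star$ belongs to $\mathcal L_w$.

Then (3) satisfies $\|x_k-x_k^\star\|=O(\varrho^k)$.

*Proof.* Put $e=x-x^\star$, $p_k=(A_k-\mu I)e_k$ and $q_k=(LI-A_k)e_k$. Then (3) reads $\mathsf Mq+\mathsf Hp=d$.

The operator $\mathsf M$ combines only times in the same phase, so it commutes with multiplication by $A_k$. With $v_k=[(A_k-\mu I)(LI-A_k)]^{1/2}e_k$, this gives $p_k^\top(\mathsf Mq)_k=v_k^\top(\mathsf Mv)_k$. Let $\Pi$ truncate sequences after a given time. Causality and Parseval's identity in each phase yield
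$$\langle\Pi p,\mathsf Mq\rangle_w=\langle\Pi v,\mathsf M\Pi v\rangle_w\ge0 .$$
Therefore $\epsilon\|\Pi p\|_w^2\le\langle\Pi p,d\rangle_w$ for every truncation, and so $p\in\mathcal L_w$. Since $1/M$ is bounded on $|y|\ge\varrho^N$, also $q=\mathsf M^{-1}(d-\mathsf Hp)\in\mathcal L_w$. Thus $e=(p+q)/(L-\mu)\in\mathcal L_w$, and $w_k$ is comparable to $\varrho^{-2k}$. ∎

For an $N$-periodic sequence $\tilde s_k$ that spans $\mathbb R^n$, define
$$J_k=\sum_{l=-\infty}^{k-1}w_l\tilde s_l\tilde s_l^\top,\qquad r_k=\frac{\det J_{k+1}}{\det J_k}=1+w_k\tilde s_k^\top J_k^{-1}\tilde s_k. \tag{4}$$
Since $J_{k+N}=\varrho^{-2N}J_k$, the sequence $r_k$ has period $N$ and geometric mean $\varrho^{-2n}$. The next lemma makes it nearly constant.

**Lemma 2 (Balanced weights).** If any $n$ consecutive $\tilde s_k$ are linearly independent, then for every $\epsilon>0$ there are admissible weights with $\max_kr_k<\varrho^{-2n}+\epsilon$.

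*Proof.* Identify $w$ with $(w_0,\dots,w_{N-1})$, now allowing zero entries. Set
$$\phi_k(w)=\inf\{\psi^\top J_k\psi:\tilde s_k^\top\psi=1\}.$$
For positive $w$, we have $r_k=1+w_k/\phi_k(w)$. Each $\phi_k$ is concave and upper semicontinuous. It is bounded on the simplex and continuous on the open orthant.

For $t>0$, the map $w\mapsto(\phi_k(w)+t)_k$, normalized to have sum one, sends the simplex into a compact convex set of positive vectors. Brouwer's theorem gives a positive $w^t$ with $\phi_k(w^t)+t=\Lambda_tw_k^t$ for all $k$. Along a subsequence $t\to0$, we have $w^t\to w$ and $\Lambda_t\to\Lambda$. Upper semicontinuity gives $\phi_k(w)\ge\Lambda w_k$.

Let $\mathcal S\subseteq\{0,\dots,N-1\}$ be the support of $w$, and let $p$ be the dimension of the span of $\{\tilde s_k:k\in\mathcal S\}$. Each cyclic window of length $n$ contains at most $p$ elements of $\mathcal S$, so $n|\mathcal S|\le pN$. Taking determinants on this span, with $1/0=\infty$, gives
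$$\varrho^{-2n|\mathcal S|}\le\varrho^{-2Np}=\prod_{k\in\mathcal S}\Bigl(1+\frac{w_k}{\phi_k(w)}\Bigr)\le(1+1/\Lambda)^{|\mathcal S|}.$$
Since $r_k(w^t)\ge1+1/\Lambda_t$, every $r_k(w^t)$ has lower limit at least $\varrho^{-2n}$. Their geometric mean equals $\varrho^{-2n}$, so all of them converge to it. ∎

## IV. Bound on the Worst-Case Convergence Rate

We now bound the rate of every deterministic algorithm from below.

**Theorem 1 (Lower bounds).** Let Assumptions 1 and 2 hold.

1. If $m(z)$ divides $z^N-1$, then $\rho^\star\ge\rho_{n,N}$.
2. For every model, $\rho^\star\ge\alpha^{1/n}\beta^{1/N}$ whenever $0<\beta\le\alpha<1$ and $\Phi(\alpha)\Phi(\beta)=\kappa$.
3. For every model, $\rho^\star\ge\rho_{n,n}$.

The proof uses an adversary that builds $\Theta$ and the $N$ Hessians while the algorithm runs. Each gradient exposes part of $\Theta$, and the algorithm may use that part in any other phase. The adversary must therefore keep all $N$ Hessians extendable at once. We first describe how it does so.

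### A. The adversary

Scale the objectives so that $L=1$. Fix $\alpha,\beta$ as in part 2, and put
$$\lambda=1-\mu=\frac{2(\alpha+\beta)}{(1+\alpha)(1+\beta)},\qquad \delta=\frac1\lambda-1=\frac{(1-\alpha)(1-\beta)}{2(\alpha+\beta)}. \tag{5}$$
The adversary maintains:

- a finite-dimensional subspace $V\subset\ell^2$ containing all queries so far;
- a map $\bar\Theta:\mathbb R^n\to V$, the revealed part of $\Theta$;
- a matrix $\Sigma\succ0$, which will be the Gram matrix of the hidden part $\Theta-\bar\Theta$;
- for each phase, an operator $T\succeq0$ with range in $V$. The Hessian of that phase will be the limit of $I-T$.

Initially $T=0$, $\bar\Theta=\Theta_0$ is a large multiple of an isometry, and $V$ is its range. Let $B=(1-\lambda/2)\Theta_0$. For each phase define
$$W=(I-T)\bar\Theta-B,\qquad D=\bar\Theta^\top W,$$
$$Q(v,\psi)=\lambda\|v\|^2-v^\top Tv-2v^\top W\psi+\psi^\top D\psi .$$
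The phase has *margin* $E\succeq0$ if $Q(v,\psi)\ge\psi^\top(\delta\Sigma+E)\psi$ for all $v\in\ell^2$ and $\psi\in\mathbb R^n$. Taking in turn $\psi=0$, $v=0$ and $v=W\psi/\lambda$, we see that any margin implies
$$T\preceq\lambda I,\qquad D\succ0,\qquad W^\top W\preceq\lambda D. \tag{6}$$
Initially $D=\frac\lambda2\Theta_0^\top\Theta_0$ and $Q\ge\frac\lambda4\|\Theta_0\psi\|^2$. Thus, for a given initial $\Sigma$, both $D$ and the margin can be made as large as needed.

The adversary has three moves. The formulas below show that they keep $D$ symmetric.

- **Reveal $\xi$,** where $\xi\xi^\top\prec\Sigma$. Choose a unit vector $u\perp V$ and add it to $V$. Add $u\xi^\top$ to $\bar\Theta$ and subtract $\xi\xi^\top$ from $\Sigma$.
- **Trim a phase to $\eta>0$,** where $D\succeq\eta\Sigma$. Add $WD^{-1}(D-\eta\Sigma)D^{-1}W^\top$ to its $T$.
- **Cut a phase along $h$,** where $D=\eta\Sigma$ for some $\eta>0$ and $h^\top\Sigma^{-1}h=1$. Reveal $\sqrt{1-\alpha^2}\,h$, with new vector $u$. Then add $\chi\chi^\top/(\eta+1-\alpha)$ to its $T$, where
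$$\chi=W\Sigma^{-1}h+\gamma u,\qquad\gamma=\sqrt{(1-\alpha)/(1+\alpha)},$$
and $W,\Sigma$ are the values before the reveal.

For the other phases, a cut is just a reveal. Primes denote values after a move.

**Lemma 3 (Effect of the moves).**

(a) A reveal preserves $D+\Sigma$ and every margin.

(b) If $Q\ge\sigma\|\psi\|_\Sigma^2$ with $\sigma>0$, a trim gives $D'=\eta\Sigma$ and $Q'\ge(1/\sigma+1/\eta)^{-1}\|\psi\|_\Sigma^2$.

(c) A cut turns margin $(\alpha/\beta)\delta\Sigma$ into margin $(\beta/\alpha)\delta\Sigma'$. It gives
$$\det\Sigma'=\alpha^2\det\Sigma,\qquad D'=\eta(\Sigma-hh^\top)+\alpha(1-\alpha)hh^\top, \tag{7}$$
and $W'^\top x=0$ for every $x\in V$ with $W^\top x\in\mathbb Rh$.

(d) If $x\in V$ and $W^\top x=0$, every move keeps $W^\top x=0$ and leaves $Tx$ unchanged.

*Proof.* (a) We have $W'=W+u\xi^\top$ and $D'=D+\xi\xi^\top$. For $v=v_0+tu$ with $v_0\perp u$,
$$Q'(v,\psi)=Q(v_0,\psi)+\lambda t^2-2t\,\xi^\top\psi+(\xi^\top\psi)^2\ge Q(v_0,\psi)-\delta(\xi^\top\psi)^2 .$$
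The last term equals the decrease of $\delta\|\psi\|_\Sigma^2$.

(b) We have $W'=\eta WD^{-1}\Sigma$, so $D'=\eta\Sigma$. With $y=D^{-1}W^\top v$,
$$Q'(v,\psi)=Q(v,y)+\eta\|\psi-y\|_\Sigma^2\ge\sigma\|y\|_\Sigma^2+\eta\|\psi-y\|_\Sigma^2 .$$
Minimizing over $y$ gives the claim.

(c) Since $\bar\Theta'^\top\chi=(\eta+1-\alpha)h$, we obtain
$$W'=W(I-\Sigma^{-1}hh^\top)+\alpha\gamma\,uh^\top .$$
Together with $\Sigma'=\Sigma-(1-\alpha^2)hh^\top$, this gives (7) and the statement about $x$.

Write $v=v_0+tu$ as above, and $\psi=\psi_0+p\,\Sigma^{-1}h$ with $h^\top\psi_0=0$. Then $\|\psi\|_{\Sigma'}^2=\|\psi_0\|_\Sigma^2+\alpha^2p^2$. Let $y=\chi^\top v/(\eta+1-\alpha)$. The increment of $T$ contributes $(\eta+1-\alpha)y^2-2y\,\chi^\top v$ to $Q'$. Collecting terms,
$$Q'(v,\psi)=Q(v_0,\psi_0+y\Sigma^{-1}h)+(1-\alpha)(y^2+\alpha p^2)+\lambda t^2-2\gamma t(y+\alpha p).$$

The assumed margin means $Q\ge\sigma\|\cdot\|_\Sigma^2$ with $\sigma=\delta(1+\alpha/\beta)$. Put $\vartheta=(1-\alpha)(1+\beta)/2$. By (5), $\sigma+1-\alpha=\vartheta/\beta$ and $\gamma^2/\lambda=\vartheta/(\alpha+\beta)$. Minimizing over $t$ gives
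$$Q'\ge\sigma\|\psi_0\|_\Sigma^2+\alpha(1-\alpha)p^2+\vartheta\Bigl[\frac{y^2}\beta-\frac{(y+\alpha p)^2}{\alpha+\beta}\Bigr].$$
The bracket is at least $-\alpha p^2$ by the Cauchy–Schwarz inequality. Moreover, $\alpha(1-\alpha)-\alpha\vartheta=\delta(1+\beta/\alpha)\alpha^2$. Since $\beta\le\alpha$, it follows that $Q'\ge\delta(1+\beta/\alpha)\|\psi\|_{\Sigma'}^2$.

(d) The ranges of $W'$ and $T'-T$ lie in the span of the range of $W$ and the new vector $u$, if there is one. This span is orthogonal to $x$. ∎

### B. Proof of Theorem 1

At time $k$, the adversary adds $x_k$ to $V$. Let $\Sigma_k$ be the value of $\Sigma$ at this moment. The adversary then cuts the current phase along an $h$ with $W^\top x_k\in\mathbb Rh$, and returns
$$g_k=(I-T)x_k-Bs_k .$$
By Lemma 3(c,d), $Tx_k$ never changes again. In each schedule below, every phase always has a margin, $\Sigma\to0$, and the matrices $D'$ in (7) tend to zero.

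These properties make the answers consistent with a single objective. The increments of $\bar\Theta$ are orthogonal, so $\bar\Theta$ converges to a map $\Theta$. Each $T$ increases and is bounded by $\lambda I$. Hence $I-T$ converges strongly to an operator $A_j$ with $\mu I\preceq A_j\preceq I$, where $j$ is the phase. By (6), $W\to0$ along the cuts, so $A_j\Theta=B$. Therefore $g_k=A_k(x_k-\Theta s_k)$.

At any moment, $\Theta-\bar\Theta$ has range orthogonal to $V$ and Gram matrix $\Sigma$. Consequently,
$$\|x_k-x_k^\star\|^2\ge s_k^\top\Sigma_ks_k . \tag{8}$$
Since $\Sigma_k$ decreases, (2) and the inequality of arithmetic and geometric means give
$$\sum_{l=k}^{k+n-1}\|x_l-x_l^\star\|^2\ge n\,(\det\Sigma_{k+n})^{1/n}. \tag{9}$$

*Part 1.* Let $\rho=\rho_{n,N}$, $\alpha=\rho^n$ and $\beta=\rho^N\le\alpha$. Here $s_{k+N}=s_k$, so phase $j$ only needs $A_j\Theta s_j=Bs_j$. We therefore define its $W$, $D$ and $Q$ from the one-column data $\bar\Theta s_j$, $Bs_j$ and $s_j^\top\Sigma s_j$. Revealing $\xi$ acts on these data as revealing the scalar $\xi^\top s_j$. Lemma 3 and the limit argument apply to each phase in this form, and the condition $D=\eta\Sigma$ is automatic for scalars.

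Take $\tilde s_k=s_k$ and $w_k=\rho^{-2k}$ in (4), and prescribe $\Sigma_k=J_k^{-1}$. Since $J_{k+1}=\rho^{-2}FJ_kF^\top$, we have $r_k=\alpha^{-2}$, that is,
$$t_k:=s_k^\top\Sigma_ks_k=(\alpha^{-2}-1)\rho^{2k}.$$
The Sherman–Morrison formula gives $\Sigma_{k+1}=\Sigma_k-\xi_k\xi_k^\top$ with $\xi_k=\alpha\rho^{-k}\Sigma_ks_k$. Then $\xi_k^\top s_k=\sqrt{(1-\alpha^2)t_k}$, so revealing $\xi_k$ is the reveal required for a cut along $h=\sqrt{t_k}$.

This cut turns margin $(\alpha/\beta)\delta t_k$ into
$$(\beta/\alpha)\delta\alpha^2t_k=(\alpha/\beta)\delta\,t_{k+N}.$$
The intervening reveals preserve this margin, which is the one needed at time $k+N$. A large $\Theta_0$ starts the induction. Also $\Sigma_{k+N}=\beta^2\Sigma_k$ and $D'=\alpha(1-\alpha)t_k$, so both tend to zero. Now (8) gives rate at least $\rho$.

*Part 2.* Start from $\Sigma=I$ and put $\eta=\beta^{-2}-1$. Before each cut, trim the current phase to $\eta$. After each cut, reveal the $n$ columns of $\sqrt{1-\beta^{2/N}}\,\Sigma^{1/2}$, which multiplies $\Sigma$ by $\beta^{2/N}$.

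We check that these moves are available. Let $\Sigma_+$ be the value of $\Sigma$ just after a cut of some phase. At the next query of that phase, $\Sigma\preceq\beta^2\Sigma_+$. By Lemma 3(a,c), the phase then has
$$D\succeq\Sigma_+-\Sigma\succeq\eta\Sigma\qquad\text{and margin}\qquad\frac{\delta}{\alpha\beta}\,\Sigma .$$
Both properties also hold at its first query if $\Theta_0$ is large. By Lemma 3(b), the trim leaves margin $(\alpha/\beta)\delta\Sigma$, because
$$\frac1{\delta(1+\alpha/\beta)}-\frac1{\delta(1+1/(\alpha\beta))}=\frac{2\beta(1+\alpha)}{(1-\beta)(1+\alpha\beta)}\ge\frac{\beta^2}{1-\beta^2}=\frac1\eta .$$
So the schedule continues indefinitely, and $\Sigma$ and $D'$ tend to zero. Since $\det\Sigma_k=(\alpha^2\beta^{2n/N})^k$, inequality (9) proves the claim.

*Part 3.* Use a single operator $T$ for all phases, and take $\alpha=\beta=\rho_{n,n}^n$ and $\eta=(1-\alpha)/\alpha$. Start from $\Sigma=I$ and trim once. Since $\eta>2\delta$, a large $\Theta_0$ leaves margin $\delta\Sigma$. By Lemma 3(c), every cut preserves both this margin condition and $D=\eta\Sigma$.

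To force $\Sigma\to0$, make one additional cut along a top eigenvector of $\Sigma$ whenever $k$ is a perfect square. This multiplies the trace by at most $1-(1-\alpha^2)/n$. Then $\det\Sigma_k=\alpha^{2k+O(\sqrt k)}$, and (9) applies. ∎

In all three constructions, $b_k=-Bs_k$ is fixed before the first query and also obeys the model $m$. The bounds therefore hold even if the algorithm is told the entire sequence $b_k$ in advance.

## V. Controller Design

We next construct algorithms that attain or approach the rate $\rho_{n,N}$.

**Theorem 2 (Upper bounds).** Let Assumptions 1 and 2 hold with $N\ge n$.

1. If $m(z)$ divides $z^N-1$, a filter of order at most $n+N$ has worst-case rate $\rho_{n,N}$.
2. For every model and every $\epsilon>0$, a linear time-varying algorithm has worst-case rate at most $\rho_{n,N}+\epsilon$.

We prove the two parts in turn. In both, let
$$\rho=\rho_{n,N},\qquad\alpha=\rho^n,\qquad\beta=\rho^N,\qquad M(y)=\frac{y-\beta}{y+\beta}.$$
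Equation (1) then says that $\mu\Phi(\alpha)=LM(1)$.

### A. Case: $m(z)$ divides $z^N-1$

With the product taken over the roots $\omega$ of $m$, define
$$S(z)=\prod_\omega\frac{\rho(z-\omega)}{z-\rho^2\omega},\qquad H=\Phi(\alpha)\frac{1-S}{1+S},\qquad c(z)=\frac{M(z^N)-H(z)}{LM(z^N)-\mu H(z)}. \tag{10}$$
We have $|S|=1$ on $|z|=\rho$, $|S|<1$ outside this circle, and $S(\infty)=\alpha$. Thus $H(\infty)=1$, and $H$ is analytic with positive real part on $|z|>\rho$. The filter $c$ is the algorithm (3).

The numerator of $H-\Phi(\alpha)$ is divisible by $m$, and that of $M(z^N)-M(1)$ is divisible by $z^N-1$. Hence the $\mathcal Z$-transform of $(\mu\mathsf H-L\mathsf M)x^\star$ is analytic on $|z|>\rho$. Lemma 1 applies with $w_k=\varrho^{-2k}$ for every $\varrho\in(\rho,1)$. Together with Theorem 1, this proves part 1. ∎

**Remark 2 (Minimal order).** Setting $M=1$ and $\rho=\rho_{\rm TV}$ in (10) gives
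$$c(z)=\frac{L+\mu}{2L\mu}\Bigl(1-\frac{\rho^{2n}m(z/\rho^2)}{m(z)}\Bigr).$$
With $M=1$, neither the proof of Lemma 1 nor the argument above uses periodicity of $A_k$ or $x_k^\star$. So this minimal-order filter, a gain-margin design in the sense of [16], has rate at most $\rho_{\rm TV}$ for every model and every sequence $\mu I\preceq A_k\preceq LI$. The designs in [1] cover $n\le3$.

### B. Case: general model

The idea is to replace $s_k$ by a periodic sequence, so that each Hessian is always paired with the same unknown vector. We track this virtual minimizer and reconstruct the true one from it.

*Step 1: a periodic substitute.* Let $U_j$ be the span of $\{s_k:k\equiv j \bmod N\}$. By the Cayley–Hamilton theorem for the invertible matrix $F^N$, any $n$ consecutive vectors of this phase span $U_j$.

Choose $\tilde s_j\in U_j$ for $0\le j<N$, extended periodically, so that any $n$ consecutive $\tilde s_k$ are independent. To see that this is possible, view the determinant of each window as a polynomial on $U_0\times\dots\times U_{N-1}$. Since $n\le N$, we may take $\tilde s_l=s_l$ on any one window, so by (2) none of these polynomials is zero. Neither is their product.

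*Step 2: tracking $\Theta\tilde s_k$.* Fix $\varrho\in(\rho,1)$. Lemma 2 gives admissible weights with $\max_kr_k<\alpha^{-2}$. For a scalar sequence $y$, let $\psi_k$ minimize
$$\mathcal E_k(\psi)=\psi^\top J_0\psi+\sum_{0\le l<k}w_l(y_l-\tilde s_l^\top\psi)^2,$$
and set $(\mathsf Sy)_k=\alpha(y_k-\tilde s_k^\top\psi_k)$. Completing the square gives the recursive least-squares identity
$$\min\mathcal E_{k+1}-\min\mathcal E_k=w_k(y_k-\tilde s_k^\top\psi_k)^2/r_k .$$
Since $\min\mathcal E_k\le\mathcal E_k(0)\le\|y\|_w^2$, the norm of $\mathsf S$ on $\mathcal L_w$ is at most $\alpha\max_k\sqrt{r_k}<1$.

The operator $\mathsf S$ is lower triangular with diagonal $\alpha$. Hence $\mathsf H=\Phi(\alpha)(I-\mathsf S)(I+\mathsf S)^{-1}$ is monic and bounded. It satisfies the positivity condition of Lemma 1, because $y=(I+\mathsf S)v$ gives $\langle y,\mathsf Hy\rangle_w=\Phi(\alpha)(\|v\|_w^2-\|\mathsf Sv\|_w^2)$.

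Now let $y_k=\tilde s_k^\top\psi$. Then $(\mathsf Sy)_k=\alpha\tilde s_k^\top J_k^{-1}J_0\psi=O(\varrho^{2k})$, so
$$\mathsf Hy-\Phi(\alpha)y=-2\Phi(\alpha)(I+\mathsf S)^{-1}\mathsf Sy\in\mathcal L_w .$$
Also $(\mathsf My)_k-M(1)y_k=O(\rho^k)$, since $y$ has period $N$. Thus $(\mu\mathsf H-L\mathsf M)y\in\mathcal L_w$. By Lemma 1, when (3) is fed the virtual gradients $\tilde g_i=A_i(\tilde x_i-\Theta\tilde s_i)$, its iterates satisfy $\|\tilde x_i-\Theta\tilde s_i\|=O(\varrho^i)$.

*Step 3: producing the virtual gradients.* Work in epochs of $(n+K)N$ steps, where $K\ge1$. Each epoch uses a fixed estimate $\hat\Theta$, initially zero.

In the first $nN$ steps, pause the virtual algorithm and query $x_k=\hat\Theta s_k$. This determines $A_j(\hat\Theta-\Theta)s$ for every phase $j$ and every $s\in U_j$. In each remaining step, with virtual time $i\equiv k \bmod N$, query
$$x_k=\tilde x_i+\hat\Theta(s_k-\tilde s_k).$$
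The answer is $\tilde g_i+A_k(\hat\Theta-\Theta)(s_k-\tilde s_k)$. The second term is known, so we recover $\tilde g_i$. At the end of the epoch, redefine $\hat\Theta$ by $\hat\Theta\tilde s_i=\tilde x_i$ for the last $n$ virtual times.

After $E$ epochs, $\|\hat\Theta-\Theta\|=O(\varrho^{EKN})$. The error $x_k-x_k^\star$ is either $(\hat\Theta-\Theta)s_k$ or $\tilde x_i-\Theta\tilde s_i+(\hat\Theta-\Theta)(s_k-\tilde s_k)$. Since $s_k$ grows at most polynomially, the rate is at most $\varrho^{K/(K+n)}$. Taking $K$ large and $\varrho$ close to $\rho$ proves part 2. ∎

### C. The optimal rate

**Corollary 1.** Let Assumptions 1 and 2 hold, and let $P$ be the least multiple of $N$ with $P\ge n$. Then
$$\rho_{n,P}^2\le\rho^\star\le\rho_{n,P},$$
with equality on the right if $m(z)$ divides $z^N-1$ or if $N$ divides $n$. For fixed $m$ and $\kappa$, we have $\rho^\star\to\rho_{\rm TV}$ as $N\to\infty$. For $\kappa\ge2$, the time constant $\tau^\star$ is within absolute constant factors of
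$$\min\Bigl\{n\kappa,\ \sqrt{n\max\{n,N\}\,\kappa}\Bigr\}.$$

*Proof.* The Hessian also has period $P$, so Theorem 2 gives the upper bound. If $N\ge n$, the lower bound is Theorem 1(2) with $\alpha=\rho_{n,N}^n$ and $\beta=\rho_{n,N}^N$. If $N<n$, then $P<2n$. Since the root of (1) increases with both indices, $\rho_{n,P}^2\le\rho_{2n,2n}^2=\rho_{n,n}\le\rho^\star$. The equality cases follow from Theorem 1(1,3).

For the limit, (1) gives $\rho_{n,N}<\rho_{\rm TV}$. In Theorem 1(2), let first $N\to\infty$ and then $\beta\to0$, so that $\alpha\to\frac{\kappa-1}{\kappa+1}$. The last claim follows by inserting $\max\{1,2\tau/j\}\le\Phi(e^{-j/\tau})\le1+2\tau/j$, for $j=n$ and $j=P$, into (1). ∎

There are thus three regimes. Periods up to $n$ cost at most a constant factor relative to a constant Hessian. Between $N=n$ and $N=n\kappa$, the time constant grows like $\sqrt N$. Beyond that, no deterministic algorithm improves on the minimal-order time constant by more than a constant factor.

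## VI. The Best Time-Invariant Filter

The algorithm of Section V-B is time-varying, and we now show that no filter can replace it in general. Partition the roots of $m$ into classes having the same $N$th power. Let $n_1,\dots,n_r$ be the sizes of the classes and $y_1,\dots,y_r$ the corresponding powers. Put
$$\nu=\sqrt{n_1}+\dots+\sqrt{n_r}\in[\sqrt n,n].$$

**Theorem 3 (Optimal time constant of filters).** Let Assumptions 1 and 2 hold, with $m$ and $N$ fixed and the roots of $m$ simple. As $\kappa\to\infty$,
$$\tau_{\rm LTI}=(1+o(1))\,\frac\nu2\sqrt{N\kappa}.$$
Consequently, if $N\ge n$, then $\liminf_{\kappa\to\infty}\tau_{\rm LTI}/\tau^\star\ge\nu/\sqrt n$. This bound equals $\sqrt n$ when the roots have distinct $N$th powers.

*Proof.* **Lower bound.** Let a filter $c$ have worst-case rate $\rho_0<1$, and set $\Gamma=(1-Lc)/(1-\mu c)$. We use complex instances, identifying $\mathbb C^2$ with $\mathbb R^4$. Let $\omega$ be a root of $m$.

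For $A_k=a\in[\mu,L]$ and $x_k^\star=\omega^k$, the $\mathcal Z$-transform $\hat e$ of the error is analytic on $|z|>\rho_0$ and satisfies $(1-ac)\hat e=-z/(z-\omega)$. Hence $c$ has a pole at $\omega$ and omits $[1/L,1/\mu]$ on this region. It follows that $\Gamma$ is analytic there, omits $(-\infty,0]$, and satisfies $\Gamma(\infty)=1$ and $\Gamma(\omega)=\kappa$. Take $\arg\Gamma\in(-\pi,\pi)$.

We claim that
$$|\arg\Gamma(z)-\arg\Gamma(\zeta z)|\le\pi\qquad\text{whenever }|z|>\rho_0,\ \zeta^N=1. \tag{11}$$
Suppose not, and let $C(z)=\operatorname{diag}(c(z),c(\zeta z))$. The difference of arguments vanishes at infinity, and the region stays connected when the poles of $C$ are removed. So the difference equals $\pm\pi$ at some $z_0$ where $C$ is finite. Then $t\Gamma(z_0)+(1-t)\Gamma(\zeta z_0)=0$ for some $t\in(0,1)$. Put
$$p=(\sqrt t,\sqrt{1-t}),\qquad q=-\operatorname{diag}(\Gamma(z_0),\Gamma(\zeta z_0))\,p,\qquad A_0=\mu I+(L-\mu)pp^\top .$$
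Since $q\perp p$, we have $A_0(p+q)=Lp+\mu q$. The definition of $\Gamma$ then shows that $I-C(z_0)A_0$ annihilates $p+q\ne0$.

Now take $A_k=R^kA_0R^{-k}$ with $R=\operatorname{diag}(1,\zeta)$, and $x_k^\star=\omega^kv$ with $v\in\mathbb C^2$. The transform $\hat e$ of $R^{-k}(x_k-x_k^\star)$ is analytic on $|z|>\rho_0$ and satisfies
$$(I-C(z)A_0)\,\hat e(z)=-\operatorname{diag}\Bigl(\frac z{z-\omega},\frac{\zeta z}{\zeta z-\omega}\Bigr)v .$$
As $v$ is arbitrary, $I-C(z_0)A_0$ is onto. This contradiction proves (11).

Fix $\rho=e^{-1/\tau}\in(\rho_0,1)$. On $|z|=\rho$, let $\varphi(z^N)$ be the midpoint of the largest and smallest of the $N$ values $\arg\Gamma(\zeta z)$, clipped to $[-\pi/2,\pi/2]$. By (11) and $|\arg\Gamma|<\pi$,
$$|\arg\Gamma(z)-\varphi(z^N)|\le\pi/2 .$$
The function $\varphi$ is continuous and odd under conjugation, so its harmonic extension to $|y|>\rho^N$ vanishes at infinity. Let $G$ be the zero-free analytic function on that region with argument $\varphi$ and $G(\infty)=1$. Set $H(z)=\Gamma(z)/G(z^N)$. By the maximum principle, $G$ and $H$ have nonnegative real parts.

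By Herglotz's theorem [17], $H(z)$ is an average of the functions $(z+\rho s)/(z-\rho s)$ over $|s|=1$. Each of these has modulus at most $\Phi(\rho)\le2\tau+1$ on the unit circle. If the roots are at mutual distance at least $\Delta$, its modulus is at most $4/\Delta$ at all roots but one. The same argument applies to $G$. For a constant $C_0$ depending only on $m$ and $N$, we get
$$\sum_\omega|H(\omega)|\le2\tau+C_0,\qquad\sum_i|G(y_i)|\le2\tau/N+C_0 .$$
Since $|H(\omega)|=\kappa/|G(\omega^N)|$, the Cauchy–Schwarz inequality gives
$$\kappa\nu^2\le\Bigl(\sum_i\frac{n_i\kappa}{|G(y_i)|}\Bigr)\Bigl(\sum_i|G(y_i)|\Bigr)\le(2\tau+C_0)(2\tau/N+C_0).$$
Thus $\tau_{\rm LTI}\ge\frac\nu2\sqrt{N\kappa}-NC_0/2$.

**Upper bound.** Fix $\theta\in(0,1)$, and let $\tau=\nu\sqrt{N\kappa}/(2\theta)$ and $\rho=e^{-1/\tau}$. We seek rational $H$ and $G$ that are analytic with positive real part on $|z|>\rho$ and $|y|>\rho^N$ respectively, and equal to $1$ at infinity. For each root $\omega$ in class $i$, we require
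$$H(\omega)=2\tau\,t_\omega,\quad t_\omega=\frac\theta{\nu\sqrt{n_i}},\qquad G(y_i)=\frac{2\tau}N\cdot\frac{\theta\sqrt{n_i}}\nu .$$
By Pick's theorem [17] in the variable $\rho/z$, such an $H$ exists if the matrix
$$\Bigl[\frac{H(\omega)+H(\omega')}{1-\rho^2\bar\omega\omega'}-\frac{(1+H(\omega))(1+H(\omega'))}2\Bigr]_{\omega,\omega'}$$
is positive definite. This is the Pick matrix after the node at infinity has been eliminated. Divided by $2\tau^2$, it tends to $\operatorname{diag}(t)-tt^\top$ as $\kappa\to\infty$. The limit is positive definite because $\sum_\omega t_\omega=\theta<1$.

The same argument, with $\tau/N$ in place of $\tau$, gives $G$. Averaging $H(z)$ with $\overline{H(\bar z)}$, and likewise for $G$, makes the coefficients real.

Let $M=1/G$. Since $H(\omega)G(\omega^N)=\kappa$, the function $\mu H(z)-LM(z^N)$ vanishes at every root of $m$. Lemma 1 applies as in Section V-A, so (3) is a filter with rate at most $\rho$. Letting $\theta\to1$ proves the asymptotic formula. The comparison with $\tau^\star$ follows from Theorem 2. ∎

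## VII. Examples

*A fixed minimizer and two alternating Hessians.* Take $m(z)=z-1$, $N=2$, $\mu=1$ and $L=5$. Equation (1) gives $\rho^\star=1/2$, compared with about $0.382$ for a constant Hessian and $\rho_{\rm TV}=2/3$. The optimal filter (10) reduces to
$$x_{k+1}=x_k+\tfrac14(x_k-x_{k-1})-\tfrac14g_k .$$

*One sinusoid and two alternating Hessians.* Take $m(z)=z^2-2\cos(\theta)z+1$ with $0<\theta<\pi$, and $N=2$. Corollary 1 gives $\tau^\star\sim\sqrt\kappa$ at every frequency. Theorem 3 gives $\tau_{\rm LTI}\sim\sqrt\kappa$ at $\theta=\pi/2$, but $\tau_{\rm LTI}\sim\sqrt{2\kappa}$ at every other fixed frequency.

## VIII. Conclusions

For quadratics with periodic Hessians, equation (1) describes how far deterministic algorithms can improve on the rate $\rho_{\rm TV}$ of [1] without depending on the dimension. It gives the optimal rate exactly when the model shares the period of the Hessian. For every other model, it gives the time constant within a factor of two, as in Corollary 1. Scalar time-invariant filters can lose a further factor of $\sqrt n$, whatever their order.

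We have not closed the factor of two for general models. Randomized algorithms and quasi-periodic Hessians are also left open, as is the question of whether matrix-valued filters avoid the loss in Theorem 3.
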